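# Double Descent Needs No Noise: A Distribution-Free Exclusion Principle for Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In exactly solvable models, the double descent peak consists of variance, survives the removal of label noise, and comes from an interaction between sampling and initialization. These conclusions rest on Gaussian-like data, for which the part of the target that the model misses behaves like independent noise. The known lower bounds for arbitrary data need actual label noise. We show that neither is required. For any data distribution, any target, and any $n\ge m$ features with a full-rank feature matrix, the test loss of every interpolant of $m$ i.i.d. samples exceeds the squared $L^{4/3}$ approximation error by a factor of order $\sqrt{m/(n-m+1)}$. This order is optimal. Under a fourth-moment condition it improves, in the proportional limit, to the Gaussian order $m/(n-m)$. Near the threshold, the bias accounts for a vanishing share of the error at almost all test points. A dual inequality over neurons shows that, for non-redundant random features, the interaction term accounts for almost all of the normalized error, whichever interpolating algorithm is used. The proofs use a form of the Pauli exclusion principle in place of random matrix theory.

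## 1 Introduction

The test loss of a learning algorithm often peaks when the model has just enough parameters to fit the training set [2]. Adlam and Pennington [1] gave a detailed account of this peak for random feature regression with Gaussian inputs. They split the loss into a bias $B$, variances $V_P$ and $V_D$ explained by the parameters and by the data, and an interaction $V_{PD}$. Only the interaction diverges, and it does so even when the labels are noiseless. Averaging over either source of randomness therefore removes the peak.

This account explains double descent only to the extent that it holds outside the model in which it was computed. There is a concrete reason for doubt. With Gaussian inputs, the residual of the best predictor acts like noise that is independent of the features. In general it is a deterministic function of the same inputs that determine the features. Its effects at different training points could cancel, and an algorithm could try to exploit the cancellation.

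We prove that the cancellation is limited by a property of i.i.d. sampling alone. If $m$ is close to $n$, a function from an $n$-dimensional space that vanishes at $m$ random points must be nearly orthogonal to every function chosen in advance. The error of an interpolant vanishes on the training set, but its correlation with the unlearnable part of the target is fixed. Its norm must therefore be large. For the same reason it is nearly orthogonal to its own mean, so it consists mostly of variance. Exchanging the roles of samples and neurons identifies this variance as an interaction.

### 1.1 Related Work

Exact asymptotics for the peak, including its persistence without label noise, appear in [3, 4]. Multivariate variance decompositions were computed in [1, 5, 6], and ensembles with convex losses were analyzed in [7]. Universality theorems and deterministic equivalents [8, 9] widen the scope of such formulas, but assume Gaussian inputs or concentration of the features. Kim [10] recently gave a replica analysis of many convex learners, also derived for Gaussian features. All of these works treat specific estimators.

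Closest to our main theorem is the work of Holzmüller [11]. Building on Mourtada [12], he assumes a full-rank feature matrix and label noise of variance at least $\sigma_\varepsilon^2$. For $n\ge m$, he proves that ridgeless regression has expected excess risk at least $\sigma_\varepsilon^2 m/(n-m+1)$. Algorithm-independent bounds were given by Muthukumar et al. [13] and by Ghosh and Belkin [14]. Each of these bounds is proportional to $\sigma_\varepsilon^2$, so it is zero for noiseless labels, and none limits the share of the loss due to bias. Our bounds complement them on both points.

For arbitrary labels, Dereziński and Warmuth [15] computed the exact loss inflation at the threshold, but under volume sampling rather than i.i.d. sampling. The conservation law of Simon et al. [16] controls a sum over an orthonormal basis of targets, whereas we need control of each fixed direction.

Our starting point is the occupation-number bound for antisymmetric functions [17]. Wagner and Welzl [18] proved related distribution-free results on hyperplanes through random points. We also use Stein's method of analytic families [19] and an information-theoretic change of measure as in [21]. All proofs are in the Supplementary Material (SM).

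### 1.2 Our Contributions

1. We prove a finite-sample lower bound on the interpolation peak that needs no label noise and holds for every distribution, target and interpolating algorithm. Its exponent is optimal.
2. In the same generality, we prove that the error near the threshold is almost entirely variance at almost all test points.
3. We recover the Gaussian order of the peak from a fourth-moment condition.
4. We prove that the interaction term dominates for every interpolating algorithm on non-redundant random features.
5. We show that the peak survives if the features are learned using $o(m)$ bits of the data, or if $o(m)$ training points are discarded.

## 2 Bias-Variance Decomposition

### 2.1 The Symmetric Decomposition

Let $z=(x,y)$ have an arbitrary law $\mu$ with $\mathbb E y^2<\infty$. Norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\mu$, and $|\cdot|$ is the Euclidean norm. The training set $D=(z_1,\dots,z_m)$ is i.i.d. from $\mu$.

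An independent variable $P$ holds all other randomness and determines features $\phi_1,\dots,\phi_n\in L^2(\mu)$. These may be random neurons, tangent features of a deep network, or pretrained representations. Write $F$ for their span and $\Phi=(\phi_j(x_i))$ for the $m\times n$ feature matrix. We speak of *i.i.d. neurons* when $\phi_j=\phi_{w_j}$, the $w_j$ are i.i.d. from a law $\nu$, and $\int\|\phi_w\|_2^2\,d\nu<\infty$.

A *learner* is any measurable rule that outputs $\hat y\in F$. It may know $\mu$. Its error is the function $e=y-\hat y$, and it *interpolates* if $e$ vanishes on $D$.

Let $\mathbb E_D$ and $\mathbb E_P$ average over the indicated variable. The decomposition of [1], which is a two-way ANOVA [20], is determined by

$$
B=\|\mathbb E e\|_2^2,\qquad B+V_P=\mathbb E\|\mathbb E_De\|_2^2,\qquad B+V_D=\mathbb E\|\mathbb E_Pe\|_2^2,
$$

$$
E_{\rm test}:=\mathbb E\|e\|_2^2=B+V_P+V_D+V_{PD}.
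$$

Any noise in the test label is counted in $B$. The same definitions apply to any square-integrable random function in place of $e$.

### 2.2 What Can Hold for Every Distribution

In [1] the bias stays bounded at the threshold. That statement does not generalize.

**Example 1.** Let $x$ be uniform on $[-1,1]$, let $y=1/(a-x)$ with $a=1.1$, and let $F$ be the polynomials of degree less than $m$. The interpolant satisfies

$$
e(x)=y(x)\prod_{i=1}^m\frac{x-x_i}{a-x_i},\qquad \mathbb E\,e(x)=y(x)\big(1-(a-x)\,\mathbb Ey\big)^m .
$$

Since $\mathbb Ey=\frac12\log21>1.5$, the bias grows exponentially near $x=-1$.

A general theorem must therefore bound the bias *relative* to the loss. The following statement about signs shows why such a bound should exist.

**Proposition 1.** *Let $n=m$, let $\Phi$ be almost surely invertible, and let $e$ be the error of the interpolant. For almost every $P$ and every $s\in L^2(\mu)$,*

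$$
\mathbb E_D\langle s,\operatorname{sgn}e\rangle^2\le\frac{\|s\|_2^2}{m+1}.
$$

*In particular, the decomposition of $\operatorname{sgn}e$ has $B+V_P\le1/(m+1)$.*

The error is a ratio of determinants whose numerator is antisymmetric in the training points and the test point together. By the Pauli principle, at most one of these $m+1$ points can occupy the state $s$. The next section extends this idea from signs to magnitudes, and from $n=m$ to all widths.

## 3 Distribution-Free Bounds for Interpolation

**Problem setup and notation.** In this section we condition on $P$. Every error lies in $F^+:=F+\mathbb Ry$. The approximation error in $L^p$ is

$$
A_p:=\inf_{f\in F}\|y-f\|_p .
$$

For $\lambda>0$, put

$$
\mathcal L_\lambda(f):=\|f\|_2^2+\frac1{\lambda m}\sum_{i=1}^mf(z_i)^2 .
$$

Thus $\mathcal L_\lambda(e)$ is the test loss plus $1/\lambda$ times the training loss. Let $\mathcal L_0(f)=\|f\|_2^2$ if $f$ vanishes on $D$, and $\mathcal L_0(f)=\infty$ otherwise.

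Let $\hat\Sigma$ be the empirical second-moment matrix of an orthonormal basis of $F$. We measure the distance from the threshold by

$$
\Delta_\lambda:=\lambda+\frac{1+\mathbb E_D\operatorname{tr}\big[\lambda(\hat\Sigma+\lambda)^{-1}\big]}{m},\qquad \Delta_0:=\lim_{\lambda\downarrow0}\Delta_\lambda .
$$

If $\Phi$ has rank $m$ almost surely, then

$$
\Delta_0\le\Delta:=\frac{n-m+1}{m}.
$$

This rank condition is mild. For $n\ge m$, it holds for random networks of any depth with an analytic non-polynomial activation, weights with a density, and non-atomic inputs [11, Thm. 10].

### 3.1 Main Result: An Exclusion Principle

**Lemma 1.** *Let $z,z',z_1,z_2,\dots$ be i.i.d. points of any probability space, let $v$ be a measurable map into $\mathbb R^d$, and let $t>0$.*

*(a) Define*

$$
C=\Big(I+t^{-1}\sum_{i\le m}v(z_i)v(z_i)^\top\Big)^{-1},\qquad K(z,z')=v(z)^\top Cv(z'),
$$

$$
h(z)=\sqrt{t+K(z,z)},\qquad \rho=\frac{K(z,z')}{h(z)h(z')} .
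$$

*For every complex $\zeta$ with $\Re\zeta\ge-1$ and every complex function $s$ for which the right side is finite,*

$$
\mathbb E\Big[s(z)h(z)^\zeta\;\overline{s(z')h(z')^\zeta}\;K(z,z')\,(1-\rho^2)^{1+\Re\zeta}\Big]\le\frac{\mathbb E\big[|s(z)|^2h(z)^{2+2\Re\zeta}\big]}{m+1}.
$$

*(b) Let $G$ be the Gram matrix of $v(z_1),\dots,v(z_N)$ and let $R=t(G+t)^{-1}$. For real $s\in L^q$ with $2\le q\le\infty$, the vector $\mathbf s=(s(z_i))_{i\le N}$ satisfies*

$$
\mathbb E\,\mathbf s^\top R\,\mathbf s\le\mathbb E\sum_iR_{ii}\,s(z_i)^2\le N\|s\|_q^2\Big(\frac{\mathbb E\operatorname{tr}R}{N}\Big)^{1-2/q}.
$$

The first inequality in (b) says that, on average, randomizing the signs of the labels can only increase the optimal ridge objective.

**Theorem 1.** *For every $\lambda\ge0$ and $s\in L^4(\mu)$,*

$$
\mathbb E_D\sup_{0\ne f\in F^+}\frac{\langle s,f\rangle^2}{\mathcal L_\lambda(f)}\le\sqrt{\Delta_\lambda}\;\|s\|_4^2. \tag{1}
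$$

*Suppose in addition that, for some $L\ge1$,*

$$
\|f\|_4^2\le L\|f\|_2^2\quad\text{for all }f\in F^+. \tag{2}
$$

*Then $\sqrt{\Delta_\lambda}$ may be replaced by $L(\Delta_\lambda+2m^{-1/4})$.*

**Corollary 1.** *Let $\Phi$ have rank $m$ almost surely, and consider any interpolating learner. In (ii)–(iv), assume $\mathbb E_D\|e\|_2^2<\infty$.*

*(i) If $y\notin F$, then $\mathbb E_D\big[A_{4/3}^2/\|e\|_2^2\big]\le\sqrt\Delta$. Hence, with probability at least $1-\eta$,*

$$
\|e\|_2^2\ge\eta\,\sqrt{\frac{m}{n-m+1}}\;A_{4/3}^2 .
$$

*(ii) $A_{4/3}^2\le\|\mathbb E_De\|_{4/3}^2\le\sqrt\Delta\;\mathbb E_D\|e\|_2^2$.*

*(iii) Let $\beta(z)=(\mathbb E_De(z))^2/\mathbb E_D[e(z)^2]$ be the share of the error at $z$ due to bias, with $0/0=0$. Then $\int\beta^{2/3}d\mu\le\Delta^{1/3}$.*

*(iv) Under (2), $A_2^2\le\|\mathbb E_De\|_2^2\le L^2(\Delta+2m^{-1/4})\,\mathbb E_D\|e\|_2^2$.*

Taking $\lambda>0$ covers learners that fit the data only approximately.

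**Corollary 2.** *Let $n<m$, let $\Phi$ have rank $n$ almost surely, and put $\lambda=\sqrt{1-n/m}$. Then least squares satisfies*

$$
\mathbb E_D\|e\|_2^2\ge A_{4/3}^2\big/\sqrt{\Delta_\lambda}-A_4^2 .
$$

The factor $1/\sqrt{\Delta_\lambda}$ diverges as $m\to\infty$ and $n/m\uparrow1$, provided the expected spectral distribution of $\hat\Sigma$ develops no atom at zero.

## 4 Fine-Grained Analysis of Double Descent

### 4.1 Noiseless Labels: The Peak Persists

By Corollary 1(i), whatever the features fail to represent is amplified near the threshold. This holds even for an oracle that selects the best interpolant. The size of the amplification is optimal.

**Example 2.** Let $m\ge2$ and $1\le k\le m$. The input is $(c,g)$, where $c$ is uniform on $\{1,\dots,m\}$ and $g\sim\mathcal N(0,I_m)$ is independent of $c$. The label is $y=\mathbf 1\{c\le k\}$. The features are the coordinates of $g$ and the functions $\mathbf 1\{c=j\}-\mathbf 1\{c=k\}$ for $j<k$.

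Then $\Phi$ has rank $m$ and $\Delta=k/m$. Since $\mathbb E[f\mid y]=0$ for all $f\in F$, we have $A_{4/3}^2=\Delta^{3/2}$. Let $U$ be the set of values in $\{1,\dots,k\}$ that $c$ does not take on $D$. If $U\neq\emptyset$, some interpolant has error $(k/|U|)\mathbf 1\{c\in U\}$, whose squared norm is $k^2/(m|U|)$. The best interpolant therefore satisfies

$$
\mathbb E_D\big[A_{4/3}^2/\|e\|_2^2\big]\ge\sqrt\Delta\,(1-1/m)^m\ge\tfrac14\sqrt\Delta .
$$

The order $\Delta$ obtained under (2) is also optimal. If $(y,\phi_1,\dots,\phi_n)$ is a nondegenerate centered Gaussian vector, the functions vanishing on $D$ form a uniformly random subspace of $F^+$. The best interpolant then has $\mathbb E_D[A_2^2/\|e\|_2^2]=(n-m+1)/(n+1)$.

### 4.2 Symmetric Decomposition: The Interaction Dominates

If (2) holds for almost every $P$, averaging Corollary 1(iv) gives

$$
B+V_P\le L^2(\Delta+2m^{-1/4})\,E_{\rm test}.
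$$

A bound on $V_D$ needs a further hypothesis, since a deterministic learner on deterministic features has $V_{PD}=0$. We require that the neurons are not redundant and that, apart from a few exceptions, no direction is shared by many of them.

**Theorem 2.** *Consider an interpolating learner on i.i.d. neurons, with $\Phi$ of rank $m$ almost surely. Let $L\ge1$ and $\tau>0$, and let $H\subset L^2(\mu)$ be a fixed $r$-dimensional space containing $y$. Assume the following.*

- *(A1) With probability $1-\pi$ over $P$, condition (2) holds and $\|c_0y+\sum_{j=1}^nc_j\phi_j\|_2^2\ge\tau\sum_{j=1}^nc_j^2$ for all coefficients.*
- *(A2) For every unit vector $g\perp H$, the function $s(w)=\langle g,\phi_w\rangle$ satisfies $n\|s\|_{L^4(\nu)}^2\le L\tau$.*

*Let $u$ be any random scalar multiple of $e$ with $\|u\|_2\le1$. Then the decomposition of $u$ satisfies*

$$
B+V_P+V_D\le(r+2)L\sqrt\Delta+3\pi .
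$$

The main case is the normalized error $u=e/\|e\|_2$, whose decomposition exists even when $E_{\rm test}=\infty$. Suppose the bound tends to zero and $\|e\|_2^2/E_{\rm test}$ is uniformly integrable. Then truncation gives $V_{PD}/E_{\rm test}\to1$ for $e$ itself (Sec. S5).

The hypotheses hold for a class of models that includes the Gaussian inputs and $\tanh$ features used in [1].

**Corollary 3.** *Fix $M\ge1$, $\theta>0$, and an analytic, Lipschitz, non-affine activation $\sigma$. Assume the following.*

- *The input is $x=\Gamma(g)+\theta g'\in\mathbb R^{n_0}$, where $g,g'$ are independent standard Gaussian vectors and $\Gamma$ is any $M$-Lipschitz map with $\mathbb E\Gamma(g)=0$.*
- *The label is arbitrary, subject to $\operatorname{Var}y\ge1$ and $\|y\|_4\le M$.*
- *The neurons are $\phi_w(x)=\sigma(w^\top x/\sqrt{n_0})$ with $w\sim\mathcal N(0,I_{n_0})$, and $m\le n\le Mn_0$.*

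*There is a constant $C_0=C_0(M,\theta,\sigma)$ such that, as $m\to\infty$, every interpolating learner satisfies*

$$
\mathbb P\big(\|e\|_2^2\le\ell\big)\le C_0\,\ell\,(\Delta+m^{-1/4})+o(1)\quad\text{for all }\ell>0,
$$

*and its normalized error has $V_{PD}\ge1-C_0\sqrt\Delta-o(1)$.*

### 4.3 Learned Features: Limited Adaptation Does Not Remove the Peak

Now let the features depend on the data through a random variable $\Theta$, such as the quantized weights of trained hidden layers. We also let $\Theta$ choose which training points to fit.

**Theorem 3.** *Let $\Theta$ determine a finite-dimensional space $F\subset L^2(\mu)$ and a set $J\subset\{1,\dots,m\}$ with $|J|\ge m/2$. Suppose that, almost surely, $\hat y\in F$ fits the points in $J$ and the functions in $F$ vanishing on those points form a space of dimension at most $k$. Let $I(\Theta;D)$ be the mutual information in nats, and assume*

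$$
\delta:=\frac{k+1+I(\Theta;D)}m\le\frac1{16}.
$$

*Then, with probability at least $1-4\sqrt\delta$,*

$$
\|e\|_2^2\ge\tfrac1{12}\sqrt{\log(1/\delta)}\;A_1^2 ,
$$

*where $A_1$ is the approximation error of the learned space.*

The rate is slow, so this result is qualitative. It shows that selecting among $e^{o(m)}$ near-threshold feature maps cannot keep the amplification bounded.

It also applies below the threshold with no spectral condition. If $\Phi$ has rank $n\le m$, a basic solution of least absolute deviations regression fits $n$ points with linearly independent feature vectors. Here $k=0$ and $I(\Theta;D)\le\log\binom mn$, so the amplification diverges as $n/m\uparrow1$.

## 5 Ensemble Learning

As in [1], bagging means averaging predictors trained on $k_D$ independent datasets. For fixed $P$, it multiplies the mean squared error at $z$ by $\beta(z)+(1-\beta(z))/k_D$. By Corollary 1(iii) and Markov's inequality, this factor is at most $2/k_D$ outside a set of test points of probability $(k_D^2\Delta)^{1/3}$. Near the threshold, bagging therefore attains at least half of its largest possible gain at almost all test points, on every distribution.

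Averaging over initializations has a distribution-free counterpart in weight space. For i.i.d. neurons, write $\hat y=\sum_ja_j\phi_{w_j}$. The infinite ensemble is

$$
\mathbb E_P\hat y=\int\bar a(w)\phi_w\,d\nu(w),\qquad \bar a(w)=\sum_j\mathbb E_P[a_j\mid w_j=w].
$$

**Proposition 2.** *Fix $D$, and suppose that $\Phi$ has rank $m$ almost surely. Every interpolating learner with $\mathbb E_P|a|^2<\infty$ satisfies*

$$
\|\bar a\|_{L^1(\nu)}^2\le(n-m+1)\,\mathbb E_P|a|^2 .
$$

Without interpolation, the best constant is $n$. The ensemble itself interpolates, so $\|\bar a\|_{L^1(\nu)}$ is at least the smallest $L^1$ weight norm of an infinite-width interpolant. The normalized weight norm $n\,\mathbb E_P|a|^2$ must exceed the square of this minimum by a factor $n/(n-m+1)$, and ensembling cancels at least that factor.

## 6 Conclusion

The noiseless peak and the dominance of variance found in [1] follow from i.i.d. sampling and a count of dimensions. They do not depend on Gaussian inputs, high input dimension, or the minimum-norm rule. The dominance of the interaction term follows from applying the same principle to the neurons, under a non-redundancy condition. Boundedness of the bias, by contrast, does not hold in general.

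Our results have two main limits. For least squares below the threshold we need a spectral condition, and we do not know whether full rank suffices. Theorem 3 does not cover networks whose features carry $\Omega(m)$ bits about the training set.

## Broader Impact

This work is mathematical, and we foresee no direct societal risk from it.

---

# Supplementary Material

## S1 Proof of Proposition 1

Let $z_{m+1}$ be the test point. Consider the square matrix with rows $(\phi_1(x_i),\dots,\phi_m(x_i),y_i)$ for $i\le m+1$, and let $\chi$ be the sign of its determinant. By the Schur complement formula, this determinant equals $e(z_{m+1})\det\Phi$.

Assume $\|s\|_2=1$. On $L^2(\mu^{m+1})$, let $\Pi_i$ project onto $s$ in the $i$-th variable. These projections commute. Since $\chi$ is antisymmetric, $\Pi_i\Pi_j\chi=0$ for $i\ne j$, so the functions $\Pi_i\chi$ are mutually orthogonal. Hence

$$
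\sum_i\|\Pi_i\chi\|^2=\Big\langle\chi,\sum_i\Pi_i\chi\Big\rangle\le\Big(\sum_i\|\Pi_i\chi\|^2\Big)^{1/2},
$$

and the sum is at most one. Each of its $m+1$ terms equals $\mathbb E_D\langle s,\operatorname{sgn}e\rangle^2$. For the last claim, take $s=\mathbb E_D\operatorname{sgn}e$ and use Jensen's inequality. ∎

## S2 Proof of Lemma 1

Take $m+2$ i.i.d. points, with $z,z'$ in positions $1,2$. Let $G$ be the Gram matrix of their images under $v$, and put $Q=(G+t)^{-1}$. By the Woodbury identity, the Schur complement in $G+t$ of the block of the other $m$ points is

$$
\begin{pmatrix}h(z)^2&K(z,z')\\K(z,z')&h(z')^2\end{pmatrix}.
$$

This matrix is positive definite, so $|\rho|<1$. Inverting it gives

$$
Q_{11}=\frac1{h(z)^2(1-\rho^2)},\qquad Q_{22}=\frac1{h(z')^2(1-\rho^2)},\qquad Q_{12}=\frac{-\rho}{h(z)h(z')(1-\rho^2)}. \tag{S1}
$$

**Part (a).** Let $\xi_i=s_iQ_{ii}^{-1-\zeta/2}$, where $s_i$ is the value of $s$ at the $i$-th point. By (S1) and $\Re\zeta\ge-1$,

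$$
|\xi_1|^2Q_{11}\le|s(z)|^2h(z)^{2+2\Re\zeta},
$$

$$
-\xi_1\bar\xi_2Q_{12}=s(z)h(z)^\zeta\;\overline{s(z')h(z')^\zeta}\;K(z,z')(1-\rho^2)^{1+\Re\zeta}.
$$

The second quantity is integrable because $Q_{12}^2\le Q_{11}Q_{22}$, and its expectation is real by symmetry. Positivity of $Q$ and exchangeability give

$$
0\le\frac1{m+2}\,\mathbb E\sum_{i,j}\xi_i\bar\xi_jQ_{ij}=\mathbb E\big[|\xi_1|^2Q_{11}\big]+(m+1)\,\mathbb E\big[\xi_1\bar\xi_2Q_{12}\big].
$$

Rearranging proves (a).

**Part (b).** The first inequality is trivial for $N=1$, so let $N=m+2$. Put $\tilde v=C^{1/2}v/h$, so that $\rho=\tilde v(z)^\top\tilde v(z')$. Expand $\rho/(1-\rho^2)=\sum_{j\ge0}\rho^{2j+1}$ in (S1). Conditionally on the other points,

$$
\mathbb E_{z,z'}\big[s(z)s(z')Q_{12}\big]=-\sum_{j\ge0}\Big|\mathbb E_z\Big[\frac{s(z)}{h(z)}\,\tilde v(z)^{\otimes(2j+1)}\Big]\Big|^2\le0 .
$$

The interchange is valid because the terms $\rho^{2j+1}$ share a sign and $|Q_{12}|\le1/t$. Since $R=tQ$, this proves the first inequality. The second follows from Hölder's inequality, $0\le R_{11}\le1$, and $\mathbb ER_{11}=\mathbb E\operatorname{tr}R/N$. ∎

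## S3 Proof of Theorem 1

We work with an arbitrary finite-dimensional space $U\subset L^2(\mu)$, since Corollary 1(iii) needs this generality. Let the coordinates of $v$ be an orthonormal basis of $U$. For $\lambda>0$, use the notation of Lemma 1(a) with $t=m\lambda$, and set

$$
T=t+\operatorname{tr}C=\int h^2\,d\mu,\qquad b=\int s\,v\,d\mu .
$$

For $f=c^\top v$ we have $\mathcal L_\lambda(f)=c^\top C^{-1}c$. Therefore

$$
\sup_{0\ne f\in U}\frac{\langle s,f\rangle^2}{\mathcal L_\lambda(f)}=b^\top Cb .
$$

**An analytic family.** By density we may assume that $s$ takes finitely many values. Put $s_\zeta=\operatorname{sgn}(s)|s|^{1-\zeta}$, with $s_\zeta=0$ where $s=0$, and define

$$
\Psi(\zeta)=C^{1/2}\int s_\zeta\,h^\zeta\,v\,d\mu,\qquad -1\le\Re\zeta\le1 .
$$

We regard $\Psi(\zeta)$ as a square-integrable random vector, so that

$$
\|\Psi(\zeta)\|^2=\mathbb E\Big[s_\zeta(z)h(z)^\zeta\;\overline{s_\zeta(z')h(z')^\zeta}\;K(z,z')\Big],\qquad\|\Psi(0)\|^2=\mathbb E\,b^\top Cb .
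$$

We have $t\le h^2\le t+|v|^2$ and $|v|\in L^2$. By dominated convergence, $\Psi$ is bounded and continuous on the strip and holomorphic inside it. The three-lines theorem gives

$$
\mathbb E\,b^\top Cb\le\sup_{\Re\zeta=-1}\|\Psi(\zeta)\|\cdot\sup_{\Re\zeta=1}\|\Psi(\zeta)\|. \tag{S2}
$$

**The two edges.** If $\Re\zeta=-1$, then $|s_\zeta|^2=s^4$, and Lemma 1(a) gives

$$
\|\Psi(\zeta)\|^2\le\|s\|_4^4/m .
$$

If $\Re\zeta=1$, then $|s_\zeta|\le1$. Since $C\preceq I$, Bessel's inequality gives $\|\Psi(\zeta)\|^2\le\mathbb ET$. Hence

$$
\mathbb E\,b^\top Cb\le\|s\|_4^2\sqrt{\mathbb ET/m}. \tag{S3}
$$

**A better right edge under (2).** Suppose (2) holds on $U$, and let $\Re\zeta=1$. We have $0\le1-(1-\rho^2)^2\le2\rho^2$ and

$$
2\rho^2\,h(z)h(z')\,|K(z,z')|\le|K(z,z')|^3\big(h(z)^{-2}+h(z')^{-2}\big).
$$

Lemma 1(a) therefore yields

$$
\|\Psi(\zeta)\|^2\le\frac{\mathbb E\,h(z)^4}{m}+2\,\mathbb E\frac{|K(z,z')|^3}{h(z)^2}.
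$$

For the first term, diagonalize $C$ and apply the triangle inequality and (2) to get $\|h^2\|_2\le LT$.

For the second, the function $f=K(z,\cdot)$ lies in $U$ and has $\|f\|_2^2=v(z)^\top C^2v(z)\le h(z)^2$. Thus $\int|f|^3d\mu\le\|f\|_2\|f\|_4^2\le Lh(z)^3$. Together these give

$$
\|\Psi(\zeta)\|^2\le L^2\,\mathbb ET^2/m+2L\sqrt{\mathbb ET}.
$$

Deleting a sample increases $\operatorname{tr}C$ by a number in $[0,1]$. The Efron–Stein inequality [20] then gives $\operatorname{Var}T\le m/4$. If $\alpha:=\mathbb ET/m\le1$, inequality (S2) becomes

$$
\mathbb E\,b^\top Cb\le\|s\|_4^2\Big(L^2\alpha^2+\frac{L^2}{4m}+\frac{2L}{\sqrt m}\Big)^{1/2}\le L(\alpha+2m^{-1/4})\,\|s\|_4^2 .
$$

If $\alpha>1$, the final bound already follows from (S3).

**Specializing to $F^+$.** Take $U=F^+$. Since $F$ has codimension at most one in $U$, eigenvalue interlacing gives $\operatorname{tr}C\le1+\operatorname{tr}[\lambda(\hat\Sigma+\lambda)^{-1}]$. Hence $\mathbb ET/m\le\Delta_\lambda$, which proves the theorem for $\lambda>0$. The case $\lambda=0$ follows from $\mathcal L_0\ge\mathcal L_\lambda$ by letting $\lambda\downarrow0$. ∎

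For general $U$, let $U_D$ be the subspace of functions vanishing on $D$. As $\lambda\downarrow0$ we have $T\to\dim U_D$, so (S3) also gives

$$
\mathbb E_D\sup_{f\in U_D,\ \|f\|_2\le1}\langle s,f\rangle^2\le\|s\|_4^2\sqrt{\mathbb E\dim U_D/m}. \tag{S4}
$$

## S4 Proofs of Corollaries 1 and 2

By the Cauchy–Schwarz inequality and (1), every learner with $\mathbb E_D\mathcal L_\lambda(e)<\infty$ satisfies

$$
\langle s,\mathbb E_De\rangle^2\le\sqrt{\Delta_\lambda}\,\|s\|_4^2\;\mathbb E_D\mathcal L_\lambda(e). \tag{S5}
$$

Take the supremum over $\|s\|_4\le1$ and note that $\mathbb E_De\in y-F$. This gives

$$
A_{4/3}^2\le\|\mathbb E_De\|_{4/3}^2\le\sqrt{\Delta_\lambda}\;\mathbb E_D\mathcal L_\lambda(e). \tag{S6}
$$

**Corollary 1(i).** By the Hahn–Banach theorem there is $s\perp F$ with $\|s\|_4=1$ and $\langle s,y\rangle=A_{4/3}$. Then $\langle s,e\rangle=A_{4/3}$ for every predictor. Apply (1) with $\lambda=0$, followed by Markov's inequality.

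**Corollary 1(ii).** This is (S6) with $\lambda=0$.

**Corollary 1(iii).** Diagonalize the second-moment matrix of $e$ in $F^+$. This gives $e=\sum_a\xi_af_a$ almost surely, with fixed $f_a\in F^+$ and random coefficients satisfying $\mathbb E\xi_a\xi_{a'}=\mathbf 1\{a=a'\}$. Thus

$$
\omega(z)^2:=\mathbb E_D[e(z)^2]=\sum_af_a(z)^2 .
$$

Let $U$ be the span of the bounded functions $f_a/\omega$, with $0/0=0$. Multiplication by $\omega$ maps $U_D$ injectively into the functions of $F^+$ that vanish on $D$. Hence $\dim U_D\le n-m+1$.

We have $e/\omega\in U_D$ and $\mathbb E_D\|e/\omega\|_2^2\le1$. Repeating the derivation of (S6) from (S4) gives $\|\mathbb E_De/\omega\|_{4/3}^2\le\sqrt\Delta$. Raising both sides to the power $2/3$ proves the claim.

**Corollary 1(iv).** Use (S5) with the improved constant of Theorem 1, with $\lambda=0$ and $s=\mathbb E_De$. Then apply (2) to $s$. ∎

**Corollary 2.** Apply Lemma 1(b) with $N=m$, $v=(\phi_1,\dots,\phi_n)$, $q=4$ and $s\in y-F$. As $t\downarrow0$, the matrix $R$ converges to the projection onto the orthogonal complement of the column space of $\Phi$, which has rank $m-n$.

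In this limit, $\mathbf s^\top R\,\mathbf s/m$ is the least squares training loss. Its expectation is therefore at most $A_4^2\sqrt{1-n/m}=\lambda A_4^2$. Substitute this bound into (S6). ∎

## S5 Proofs of Proposition 2 and Theorem 2

**Exclusion for neurons.** Fix $D$, let $Y=(y_1,\dots,y_m)$, and put

$$
\mathcal N=\{c\in\mathbb R^n:\Phi c\in\mathbb RY\}.
$$

Then $\dim\mathcal N\le n-m+1$. Apply Lemma 1(b) to the points $w_1,\dots,w_n$, taking $v(w)$ to be the projection of $(\phi_w(x_i))_{i\le m}$ onto $Y^\perp$. As $t\downarrow0$, the matrix $R$ converges to the projection $\Pi_{\mathcal N}$. For $\mathbf s=(s(w_j))_{j\le n}$ we obtain

$$
\mathbb E_P|\Pi_{\mathcal N}\mathbf s|^2\le n\Big(\frac{n-m+1}n\Big)^{1-2/q}\|s\|_{L^q(\nu)}^2 . \tag{S7}
$$

**Proposition 2.** Interpolation implies $a\in\mathcal N$. For $|s|\le1$,

$$
\int\bar a\,s\,d\nu=\mathbb E_P[a^\top\mathbf s]=\mathbb E_P[a^\top\Pi_{\mathcal N}\mathbf s].
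$$

Apply the Cauchy–Schwarz inequality and (S7) with $q=\infty$, and take $s=\operatorname{sgn}\bar a$. ∎

**Theorem 2.** Let $\mathcal G$ be the event in (A1), and put $u'=u\mathbf 1_{\mathcal G}$.

First fix $P\in\mathcal G$ and $g\in L^2(\mu)$. Apply (1) with $\lambda=0$ to the projection of $g$ onto $F^+$, and then use (2). This gives

$$
\mathbb E_D\langle g,u\rangle^2\le L\sqrt\Delta\,\|g\|_2^2 . \tag{S8}
$$

Taking $g=\mathbb E_Du$ yields $\|\mathbb E_Du\|_2^2\le L\sqrt\Delta$ on $\mathcal G$. Hence

$$
B+V_P\le L\sqrt\Delta+\pi .
$$

Summing (S8) over an orthonormal basis of $H$ also gives

$$
\mathbb E\|\Pi_H\mathbb E_Pu'\|_2^2\le\mathbb E\|\Pi_Hu'\|_2^2\le rL\sqrt\Delta .
$$

Next fix $D$ and a unit vector $g\perp H$. Write $u'=c_0y+\sum_{j\ge1}c_j\phi_j$, with all coefficients zero outside $\mathcal G$. The vector $c=(c_1,\dots,c_n)$ lies in $\mathcal N$, and $|c|^2\le1/\tau$ by (A1). With $s(w)=\langle g,\phi_w\rangle$ we have $\langle g,u'\rangle=c^\top\Pi_{\mathcal N}\mathbf s$. By (S7) with $q=4$ and (A2),

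$$
\langle g,\mathbb E_Pu'\rangle^2\le\tau^{-1}n\sqrt\Delta\,\|s\|_{L^4(\nu)}^2\le L\sqrt\Delta .
$$

Taking the supremum over $g$ and adding the component in $H$ gives $\mathbb E\|\mathbb E_Pu'\|_2^2\le(r+1)L\sqrt\Delta$. Finally, $\|\mathbb E_P(u-u')\|_2\le\pi$ and $\|\mathbb E_Pu'\|_2\le1-\pi$, so

$$
B+V_D\le(r+1)L\sqrt\Delta+2\pi .
$$

Adding the bounds on $B+V_P$ and $B+V_D$ proves the theorem. ∎

**Removing the normalization.** The quantity $\sqrt{B+V_P+V_D}$ is the norm of an orthogonal projection of the random function being decomposed. Let $\eta$ be the bound in Theorem 2, and let $Z=\|e\|_2^2/E_{\rm test}$. Apply the theorem to $u=e/\max(\|e\|_2,\sqrt{\ell E_{\rm test}})$. By the triangle inequality, the decomposition of $e$ satisfies

$$
\sqrt{\frac{B+V_P+V_D}{E_{\rm test}}}\le\sqrt{\ell\eta}+\sqrt{\mathbb E\big[Z\,\mathbf 1\{Z>\ell\}\big]} .
$$

If $Z$ is uniformly integrable, let $\eta\to0$ and then $\ell\to\infty$.

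## S6 Proof of Corollary 3

Here $\lesssim$ hides constants depending only on $(M,\theta,\sigma)$, and $\tilde f=f-\int f\,d\mu$. We use the standard fact that a centered $1$-Lipschitz function of a standard Gaussian vector has $L^4$ norm bounded by an absolute constant.

A Lipschitz non-affine function is not a polynomial. The rank condition therefore holds by the result of [11] quoted in Sec. 3.

**Step 1: the neurons are not redundant.** Draw $2n$ independent neurons and put $\omega_j=w_j/|w_j|$. Standard Gaussian estimates show that, with probability $1-o(1)$:

- the weight matrix has operator norm $\lesssim\sqrt{n_0}$;
- $|w_j|/\sqrt{n_0}\in[\frac12,2]$ for all $j$;
- $|\omega_i^\top\omega_j|\lesssim\sqrt{\log n_0/n_0}$ for all $i\ne j$.

We claim that on this event, for large $m$, every $f=\sum_{j\le2n}c_j\phi_j$ satisfies

$$
|c|\lesssim\|\tilde f\|_2\le\|\tilde f\|_4\lesssim|c| . \tag{S9}
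$$

The upper bound holds because $f$ has Lipschitz constant $\lesssim|c|$ as a function of $(g,g')$.

For the lower bound, condition on $g$. Then $\phi_j=\sigma(b_j+r_j\omega_j^\top g')$, where $b_j=w_j^\top\Gamma(g)/\sqrt{n_0}$ and $r_j\in[\theta/2,2\theta]$. Let $\alpha_{jq}$ be the coefficients of $\sigma(b_j+r_j\,\cdot)$ in the orthonormal Hermite basis. Then

$$
\operatorname{Var}(f\mid g)\ge\sum_{q\ge3}\sum_{i,j}c_ic_j\alpha_{iq}\alpha_{jq}(\omega_i^\top\omega_j)^q\ge\frac12\sum_jc_j^2\sum_{q\ge3}\alpha_{jq}^2 .
$$

The second inequality is Gershgorin's theorem, since $\sum_{j\ne i}|\omega_i^\top\omega_j|^3\le\frac12$.

The sum $\sum_{q\ge3}\alpha_{jq}^2$ is the squared Gaussian $L^2$ distance from $\sigma(b_j+r_j\,\cdot)$ to the quadratic polynomials. It is a continuous, strictly positive function of $(b_j,r_j)$. Since $\mathbb E_gb_j^2\lesssim1$, its expectation over $g$ is $\gtrsim1$. This proves (S9).

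**Step 2: the target is not representable.** Split the $2n$ neurons into two independent halves, and let $\kappa\le\frac12$. Suppose (S9) holds and the two spans contain functions $f,f'$ with $\|\tilde y-\tilde f\|_2<\kappa$ and $\|\tilde y-\tilde f'\|_2<\kappa$.

Then $\|\tilde f\|_2\ge\frac12$, so the coefficient vector of $f$ has norm $\gtrsim1$. Applying (S9) to $f-f'$ gives $2\kappa\ge\|\tilde f-\tilde f'\|_2\gtrsim1$. This is impossible for a small enough constant $\kappa$. By independence of the halves,

$$
\mathbb P\Big(\inf_{f\in F}\|\tilde y-\tilde f\|_2<\kappa\Big)^2=o(1).
$$

**Step 3: condition (A1).** Let $\mathcal G$ be the event that this infimum is at least $\kappa$ and that (S9) holds for the first $n$ neurons. It has probability $1-o(1)$.

On $\mathcal G$, any $f=c_0y+\sum_{j\le n}c_j\phi_j$ has $|c_0|\le\|f\|_2/\kappa$. It follows that

$$
|c|\lesssim\|\tilde f-c_0\tilde y\|_2\lesssim\|f\|_2,\qquad \|f\|_4\lesssim\Big|\int f\,d\mu\Big|+|c_0|+|c|\lesssim\|f\|_2 .
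$$

So (A1) holds with $\tau\gtrsim1$, $L\lesssim1$ and $\pi=o(1)$.

**Step 4: condition (A2).** Let $H$ be spanned by $y$ and $\int\phi_w\,d\nu$. For a unit vector orthogonal to $H$, the function $s$ in (A2) has mean zero under $\nu$. Moreover,

$$
|s(w)-s(w')|\le\|\phi_w-\phi_{w'}\|_2\lesssim\frac{\|(w-w')^\top x\|_2}{\sqrt{n_0}}\lesssim\frac{|w-w'|}{\sqrt{n_0}} .
$$

Hence $n\|s\|_{L^4(\nu)}^2\lesssim n/n_0\lesssim1$, and (A2) holds after enlarging $L$.

**Step 5: conclusion.** On $\mathcal G$ we have $e\ne0$, so the four terms of the normalized error sum to $1-o(1)$. Theorem 2 then gives the bound on $V_{PD}$.

On $\mathcal G$, the inequality $\|f\|_2^2\le\|f\|_{4/3}\|f\|_4$ and (2) give $A_{4/3}\ge\kappa/\sqrt L$. The proof of Corollary 1(i), with the improved constant of Theorem 1, now yields

$$
\mathbb E\big[\mathbf 1_{\mathcal G}/\|e\|_2^2\big]\lesssim\Delta+m^{-1/4}.
$$

Markov's inequality finishes the proof. ∎

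## S7 Proof of Theorem 3

We need a weaker version of (S4) that holds with exponentially high probability.

**Lemma S1.** *Let $U\subset L^2(\mu)$ be finite-dimensional, let $|s|\le1$, and let $z_1,\dots,z_N$ be i.i.d. Let $U_j$ be the subspace of functions vanishing at $z_1,\dots,z_j$, and let $f_j$ be the projection of $s$ onto $U_j$. If $q\ge1$, $\eta>0$ and $\eta^2\log(N/q)\ge32$, then*

$$
\mathbb P\big(\dim U_N\le q-1,\ \|f_N\|_2^2\ge\eta\big)\le e^{-q/4}.
$$

*Proof.* Let $K_j$ be the sum of squares of an orthonormal basis of $U_j$, so that $\int K_j\,d\mu=\dim U_j$. Imposing one more linear constraint gives

$$
\|f_j\|_2^2-\|f_{j+1}\|_2^2=\frac{f_j(z_{j+1})^2}{K_j(z_{j+1})},
$$

with $0/0=0$. For $0\le j<N$, put $d_j=q+N-1-j$ and

$$
X_j=\frac{f_j^2\,\mathbf 1\{|f_j|\le2\}}{K_j+d_j}(z_{j+1}).
$$

Then $0\le qX_j/4\le1$ and $\sum_jX_j\le\|f_0\|_2^2\le1$.

Call step $j$ *active* if $\|f_j\|_2^2\ge\eta$ and $\dim U_j\le d_j$. This is determined by $z_1,\dots,z_j$. We always have

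$$
\int|f_j|\,d\mu\ge\langle s,f_j\rangle=\|f_j\|_2^2,\qquad \int_{|f_j|>2}|f_j|\,d\mu\le\tfrac12\|f_j\|_2^2 .
$$

At an active step, the Cauchy–Schwarz inequality therefore shows that the conditional mean of $X_j$ is at least $(\eta/2)^2/(2d_j)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, the product

$$
\prod_{j\text{ active}}\exp\Big(-\frac{qX_j}4+\frac{q\eta^2}{64d_j}\Big)
$$

is the final value of a supermartingale that starts at one.

On the event in the lemma every step is active, because $\|f_j\|_2$ is nonincreasing and each step lowers the dimension by at most one. Also $\sum_j1/d_j\ge\log(N/q)$. On that event the product is therefore at least $e^{-q/4+q/2}$, and Markov's inequality applies. ∎

**Change of measure.** Put $q=m\sqrt\delta$ and $\eta=12/\sqrt{\log(1/\delta)}$. Since $\delta\le1/16$ and $|J|\ge m/2$,

$$
k+1\le q/4\le q-1,\qquad \log(|J|/q)\ge\tfrac14\log(1/\delta).
$$

Let $\mathcal B$ be the set of pairs $(\Theta,D)$ for which the dimension hypothesis holds and some $f\in F$ fits the points in $J$ with $\|y-f\|_2^2<A_1^2/\eta$.

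Fix a value of $\Theta$. By the Hahn–Banach theorem there is $s\perp F$ with $|s|\le1$ and $\langle s,y\rangle=A_1$. Apply Lemma S1 to $U=F^+$ and the $N=|J|$ points indexed by $J$. On $\mathcal B$, we have $\dim U_N\le k+1$ and

$$
\|f_N\|_2^2\ge\frac{\langle s,y-f\rangle^2}{\|y-f\|_2^2}>\eta .
$$

So $\mathcal B$ has probability at most $e^{-q/4}$ when $\Theta$ and $D$ are drawn independently from their marginals. Under their joint law, the data processing inequality for relative entropy gives

$$
\mathbb P(\mathcal B)\le\frac{I(\Theta;D)+\log2}{q/4}\le4\sqrt\delta .
$$

Outside $\mathcal B$, we have $\|e\|_2^2\ge A_1^2/\eta$ almost surely, which is the claim. ∎
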